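# The Unlabeled Cost of Certifying Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

McNamara, Ong and Williamson proposed using a test on unlabeled data to guarantee that learned features will outperform the original inputs. When labels are constant on clusters at scale $\gamma$ in $[0,1]^n$, their guarantee needs order $\gamma^{-n}$ unlabeled points. We determine how far any test and any learning pipeline can reduce this cost. For $n\ge3$, certifying a constant positive risk gap takes $\Omega(\gamma^{-n/2-1})$ points at every bounded density, even if the test was designed for that density, and however many labels follow. Certifying better-than-chance risk with $m_l$ labels takes $\Omega(\gamma^{-n/2-1}m_l^{-1/n})$ points. Both bounds are attained on piecewise Lipschitz densities. Without smoothness the original exponent is optimal: a test that passes on all densities within one percent of a given bounded density needs $\gamma^{-n+o(1)}$ points. The lower bounds come from thin random walls that break a distribution into small clusters and are hard to see in a sample.

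## 1 Introduction

Learned features are usually judged by collecting labels and trying them out. McNamara, Ong and Williamson [MOW16] proposed judging them in advance. A domain expert says how labels relate to the marginal distribution, and a property test examines an unlabeled sample. If the test passes, the features are guaranteed to help on every task consistent with the expert's assumption. The benefit is measured by the *risk gap* between learning without the features and learning with them.

In their main example, points of the support share a label when a chain of steps of length at most $\gamma$ joins them within the support. Their Theorem 3 contains the term $s^{-n}\log 2/m_u$, where $s=\gamma\sqrt n$ and $m_u$ is the unlabeled sample size. It is informative only when $m_u$ is at least of order $\gamma^{-n}$.

We show that in dimension $n\ge3$ the exponent $n$ can be lowered to $n/2+1$ for piecewise Lipschitz marginals. It cannot be lowered further at any bounded density, and without smoothness it cannot be lowered at all.

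Section 2 discusses earlier work, Section 3 states the results, and Section 4 divides the argument into lemmas. All proofs are in the Supplement.

### 1.1 The cost lies in the guarantee

Two points distinguish these results from lower bounds on learning.

1. Our first two lower bounds hold at each marginal separately. The data may be uniform on a known ball and a known surrounding shell, so that the right features are obvious. The sample is needed to exclude similar marginals on which the features bring no benefit.
2. Certifying low risk and certifying a gap have different costs. A larger labeled sample makes the first cheaper, but not the second.

## 2 Related work

Rigollet [Rig07] and Singh, Nowak and Zhu [SNZ08] analyze learning under the cluster assumption when the marginal is promised to be regular. Chaudhuri and Dasgupta [CD10] give rates for recovering clusters. A certificate faces a different requirement, since it must remain valid for irregular marginals. Balcan et al. [BBBY12] use label queries to test whether labels respect clusters. We grant that they do, and ask what can be verified about the clusters themselves.

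### 2.1 Relationship to certified and testable learning

Requiring a test to be sound for all distributions is the basis of testable learning [RV23]. The closest framework is that of Dughmi and Pour [DP26a, DP26b], who study error rates certifiable from unlabeled data. Their general limitation on certifiers, like that of [GKK23], is a birthday argument: $m_u$ points cannot distinguish a marginal from its empirical distribution on $O(m_u^2)$ points.

For our regular marginals that argument stops at $\gamma^{-n/2}$, up to logarithms, because a larger empirical distribution already connects the clusters. Earlier methods therefore leave the exponent between $n/2$ and $n$. We know of no previous result that locates it. Our upper bound uses a collision statistic from distribution testing [GR00, DGPP19].

### 2.2 Relationship to hidden paths and dependent percolation

Arias-Castro et al. [ACHZ08] hide a path in noise by bounding the overlap of two random paths; see also [CZ18]. They use unpredictable paths [BPP98], which can be built by adding randomness at every scale [HM98]. We borrow this strategy, but need separating hypersurfaces and a bound on their overlap under a general measure. Our scale-by-scale analysis is in the spirit of spatially independent martingales [SS18], and it handles local dependence by Hölder's inequality as in [Jan04].

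The bound without smoothness uses moment matching, as do lower bounds for support size [RRSS09]. Its nearest geometric relative is the theorem of Benjamini, Gurel-Gurevich and Peled [BGP12] that $k$-wise independent percolation can lack an infinite cluster at any density below one. We need uniformly bounded clusters together with finite-range dependence, and obtain them by a different construction.

## 3 When unlabeled data can certify a benefit

### 3.1 Problem statement

Let $X=[0,1]^n$, $0<\gamma\le1$ and $0<\epsilon_E<\frac12$. Two points in the support of a measure lie in the same *cluster* if they are joined by a chain of support points with Euclidean steps at most $\gamma$. There are finitely many clusters.

A task consists of a marginal $P$ and a measurable labeling $y:X\to\{0,1\}$. It is *admissible* if $y$ is constant on each cluster and each label has probability at least $\epsilon_E$. These are conditions $B$ and $E$ of the cluster example in [MOW16], with the conclusion of $B$ imposed outright. Admissible tasks satisfy their assumptions, so our lower bounds apply in their setting.

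Draw an unlabeled sample $S_u$ of size $m_u\ge1$ and an independent labeled sample $S_l$ of size $m_l\ge1$. A *pipeline* is any randomized rule that turns $(S_u,S_l)$ into a classifier $\hat h$. This includes every feature learner followed by every supervised learner. As in [MOW16], the baseline $h$ is the empirical risk minimizer (ERM) over linear classifiers, with offsets, on the original inputs. Write $R(g)=P(g\ne y)$ and $\Delta R=R(h)-R(\hat h)$.

A *test* sees only $S_u$ and either passes or fails. Let $\pi(P)$ be its probability of passing. The test *certifies* a statement, such as $\Delta R\ge0.1$, if for every admissible task
$$\Pr[\text{the test passes and the statement is false}]\le\delta .$$
Any valid bound computed from $S_u$ gives such a test: pass when the bound is good enough.

Call $P$ *$(A,d)$-spread*, where $0<d\le n$, if every axis-parallel cube of side $r\ge\gamma$ has mass at most $Ar^d$. A density bounded by $A$ is $(A,n)$-spread. Smaller $d$ covers data near a manifold. Put $\ell_2=\log^{3/2}(2/\gamma)$, and $\ell_d=1$ for $d\ne2$.

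Fix $0<\eta\le\frac12-\epsilon_E$. Positive constants $c,C$ may change from line to line. They may depend on the dimension and the other fixed parameters of a statement, but never on $\gamma$, $m_u$, $m_l$, the test or the pipeline. They depend on $P$ only through those parameters.

### 3.2 Necessary and sufficient sample sizes

| The test must pass on | It certifies | Necessary $m_u$ | Sufficient $m_u$ |
|---|---|---|---|
| One regular bounded density, or all of them | Small risk | $\gamma^{-n/2-1}m_l^{-1/n}$ | The same |
| One $\beta$-regular bounded density, or all of them | Positive gap | $\gamma^{-n/2-1}$ | The same |
| All densities within a fixed factor of such a density | Either | $\gamma^{-n+o(1)}$ | $\gamma^{-n}\log(2/\gamma)$ |

*Table 1: Unlabeled sample sizes up to constants, for $n\ge3$ and $C\le m_l\le c\gamma^{-n}$. Regularity is defined before Theorem 3.*

Theorem 1 gives a sample size below which no useful certificate is available. The test and the pipeline may both be tailored to $P$. For $d>2$ the first term in the minimum is the smaller.

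**Theorem 1.** *Let $P$ be $(A,d)$-spread. Suppose $m_l\le c\gamma^{-d}$ and*
$$m_u\le c\min\{\gamma^{-d/2-1}m_l^{-1/d},\ \gamma^{-d}/\ell_d\}.$$
*Then every test that certifies $R(\hat h)\le\frac12-\eta$, or certifies $\Delta R\ge2\eta$, has $\pi(P)\le\delta+\eta$.*

Theorem 2 removes the dependence on labels for the risk gap. A gap certificate must also exclude tasks on which the baseline does well, and additional labels do not help with this.

**Theorem 2.** *Let $P$ have density at most $A$, and let $m_l$ be arbitrary. If*
$$m_u\le c\min\{\gamma^{-n/2-1},\ \gamma^{-n}/\ell_n\},$$
*then every test that certifies $\Delta R\ge2\eta$ has $\pi(P)\le\delta+\eta$.*

In particular, the exponent in [MOW16] cannot be improved at any bounded density when $n\le2$.

For the matching upper bounds, fix $A\ge1$, an integer $K\ge2$ and $0<\epsilon<\epsilon_E/4$. A *patch* is a half-open cube in $X$ of side $2/K$ with corners in $K^{-1}\mathbb Z^n$. It is *smooth* if $P$ has an $A$-Lipschitz density on it with values in $[1/A,A]$. Call $P$ *regular* if its smooth patches cover mass at least $1-\epsilon$. A density that is positive and locally Lipschitz on an open set of full mass is regular for suitable $A$ and $K$.

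A *region* is a union of patches whose intersection graph is connected. For disjoint regions $X_1,\dots,X_N$ with $N\ge2$, let
$$\beta_P=\min_{i\ne j}\ \inf_{g\text{ linear}}\big[P(X_i\cap\{g=0\})+P(X_j\cap\{g=1\})\big].$$
This is the population form of the quantity $\beta$ in [MOW16]. Call $P$ *$\beta$-regular* if there are such regions, made of smooth patches, with total mass at least $1-\epsilon$ and $\beta_P\ge\beta$. The ball and shell are an example.

**Theorem 3.** *Let $m_l\ge C$. Each of the following is achieved by a pipeline that runs linear ERM on one-hot features.*

*(a) If $m_l\le\gamma^{-n}$ and $m_u\ge C\gamma^{-n/2-1}m_l^{-1/n}$, one test certifies $R(\hat h)\le5\epsilon$ and has $\pi(P)\ge1-\delta$ for all regular $P$.*

*(b) If $m_u\ge C\gamma^{-n/2-1}$, then for each $\beta$ one test certifies $\Delta R\ge\beta-8\epsilon$ and has $\pi(P)\ge1-\delta$ for all $\beta$-regular $P$.*

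Theorem 4 shows that this improvement depends on smoothness. All the marginals $P'$ in its statement have exactly the same clusters as $P$.

**Theorem 4.** *Let $P$ be $(A,d)$-spread, and fix $0<\rho\le\frac12$ and an integer $k\ge1$. Suppose $m_l\le c\gamma^{-d}$ and $m_u\le c\gamma^{-dk/(k+1)}$. For every test that certifies $R(\hat h)\le\frac12-\eta$, or certifies $\Delta R\ge2\eta$, there is a marginal $P'$ with*
$$e^{-\rho}\le \frac{dP'}{dP}\le e^{\rho}\qquad\text{and}\qquad\pi(P')\le\delta+\eta .$$

## 4 Components of Theorems 1–4: Hidden walls

We first explain the exponent informally. There are about $\gamma^{-n}$ cells of side $\gamma$. Cutting a solid cluster in two requires emptying a fraction of order $\gamma$ of its cells, and collision counts detect this with $\gamma^{-n/2}/\gamma$ points. A flat empty wall would be found far sooner. To reach the collision threshold, we compensate for the removed mass nearby and bend the wall at every scale.

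### 4.1 From certificates to indistinguishability

No useful certificate is possible when all clusters are small.

**Lemma 5.** *Suppose every cluster of a marginal $Q$ has mass at most $\eta^3/(3m_l)$. A test that certifies $R(\hat h)\le\frac12-\eta$, or certifies $\Delta R\ge2\eta$, has $\pi(Q)\le\delta+\eta/2$.*

For a finite measure $\nu$, put $\pi(\nu)=\pi(\nu/\nu(X))$, with $\pi(0)=0$. Let $m=80m_u/\eta$. For random $\nu$, let $\Pi(\nu)$ be the law obtained by drawing $\nu$ and then a Poisson process of intensity $m\nu$.

**Lemma 6.** *If $\nu_0(X)\ge\frac12$ surely and $\mathrm{TV}(\Pi(\nu_0),\Pi(\nu_1))\le\eta/10$, then $\mathbb E\pi(\nu_0)\le\mathbb E\pi(\nu_1)+\eta/5$.*

### 4.2 Walls that are random at every scale

Let $P$ be $(A,d)$-spread. Give $\mathbb Z^n$ the sup-norm distance, and call sites at distance one neighbors. Site $z$ represents the cell $2\gamma(z+[0,1)^n)$, whose mass is $p_z$. Write $p(V)=\sum_{z\in V}p_z$. A lattice cube with $r$ sites per side has mass at most $ar^d$, where $a=A(2\gamma)^d$.

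A *field* is a random function $\xi:\mathbb Z^n\to[0,\infty)$. Its *components* are the connected components of $\{\xi>0\}$. Let $\nu_\xi$ have density $\xi_z$ with respect to $P$ on cell $z$. Distinct cells that are not neighbors are at least $2\gamma$ apart, which gives the following fact.

> $(*)$ If $\xi\le M$ and its components have diameter at most $D$, then each cluster of $\nu_\xi$ lies in a cube of side $2\gamma(D+1)$ and has mass at most $Ma(D+1)^d$.

Take $L=2^J$, a thickness $t>0$, and weights $\alpha_0,\dots,\alpha_J\ge0$ that sum to one. Let $U_{j,v}$ be independent and uniform on $[0,1]^n$, and let $\varphi(x)=\prod_i(1-|x_i|)_+$. Define
$$\Phi(z)=z+\sum_{j=0}^J\alpha_j2^j\sum_{v\in\mathbb Z^n}\varphi(2^{-j}z-v)\,U_{j,v},$$
$$W=\{z:\operatorname{dist}(\Phi_i(z),L\mathbb Z)\le t\text{ for some }i\}.$$
The set $W$ consists of the walls of a randomly deformed grid. For a field $\xi$ independent of $W$, let $\xi^W$ equal $\xi$ on $W$ and $1$ elsewhere.

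**Lemma 7.** *(a) If $\alpha_j>0$, then conditionally on the variables at all scales other than $j$, each site lies in $W$ with probability at most $n2^{n+1}t/(\alpha_j2^j)$.*

*(b) If the components of $\xi$ have diameter at most $D$ and $t=(n+1)(D+2)$, then the components of $\xi^W$ have diameter at most $2L+2t$.*

The main estimate says that two independent sets of walls rarely overlap much. The sum $\Gamma$ is responsible for the change of behavior at dimension two.

**Lemma 8.** *Let $J\ge1$, $t=2(n+1)$ and $\Gamma=\sum_{j=0}^{J-1}2^{j(d-2)/3}$. Take $\alpha_J=\frac12$ and $\alpha_j=2^{j(d-2)/3}/(2\Gamma)$ for $j<J$. If $W'$ is an independent copy of $W$ and $0\le\lambda\le c/(a\Gamma^3)$, then*
$$\mathbb E\exp\big(\lambda\,p(W\cap W')\big)\le\exp(C\lambda/L^2).$$

Filling the walls with isolated heavy cells gives the hard marginals. Here $\|\cdot\|$ is the total variation norm.

**Lemma 9.** *Let $L$ be a power of two with $2\le L\le1/\gamma$. There is a random measure $\nu$ such that:*

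*(a) every cluster has diameter at most $CL\gamma$ and mass at most $C(L\gamma)^d$;*

*(b) $\mathbb E\|\nu-P\|\le C/L$;*

*(c) $\mathrm{TV}(\Pi(P),\Pi(\nu))\le\eta/10$ whenever $m_u\le c\min\{L\gamma^{-d/2},\gamma^{-d}/\ell_d\}$.*

### 4.3 Walls that match many moments

Arbitrarily weak noise can disguise walls up to any fixed order. Call a field *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent. For a multiset $I$ of sites, write $\xi(I)=\prod_{z\in I}\xi_z$.

**Lemma 10.** *For every integer $k\ge0$ and every $\rho>0$, there are constants $r,M,D$ and $r$-dependent fields $\xi,\zeta$ such that:*

*(a) surely $\xi\le M$ and every component of $\xi$ has diameter at most $D$;*

*(b) surely $e^{-\rho}\le\zeta\le e^\rho$;*

*(c) $\mathbb E\xi(I)=\mathbb E\zeta(I)$ whenever $|I|\le k$.*

### 4.4 Detecting walls

Let $b\le1/\gamma$ be a power of two, and cut a patch into $b^n$ equal half-open *boxes*. Call the patch *pure* if every labeling constant on the clusters of $P$ agrees on the patch, outside mass $\epsilon'$, with some labeling constant on the boxes.

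**Lemma 11.** *Fix $\epsilon',\delta'>0$. There is a procedure using $m_u\ge C\gamma^{-n/2-1}/b$ points that, for every $P$, accepts a smooth patch and rejects an impure patch, each with probability at least $1-\delta'$.*

## 5 Conclusion

In each fixed dimension $n\ge3$, the unlabeled cost of the risk gap guarantee in [MOW16] can be reduced to order $\gamma^{-n/2-1}$ for piecewise Lipschitz densities, and no further. For $n\le2$, or without smoothness, its exponent is already optimal.

We have not determined the logarithmic factors for $n\le2$, the subpolynomial factor in Theorem 4, or the dependence on dimension, accuracy and confidence. For $d<n$ we give only lower bounds.

# Supplementary material

## A Proofs of the main theorems

We use the standard VC bound [SB14, Theorem 6.8]. For a class of VC dimension $V$, a sample of size $O((V+\log(1/\delta))/\epsilon^2)$ suffices, with probability $1-\delta$, for all empirical errors to be within $\epsilon$ of the true errors and for ERM to have excess risk at most $\epsilon$.

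### A.1 Proof of Theorem 1

Let $L\le1/\gamma$ be the largest power of two for which the mass bound in Lemma 9(a) is at most $\eta^3/(6m_l)$. Then $L$ has order $\gamma^{-1}m_l^{-1/d}$. By taking $c$ small in $m_l\le c\gamma^{-d}$, we can make $L$ exceed any given constant.

By Lemma 9(b) and Markov's inequality, $\nu(X)\ge\frac12$ with probability at least $1-\eta/10$. On this event Lemma 5 gives $\pi(\nu)\le\delta+\eta/2$. The hypothesis on $m_u$ implies the hypothesis of Lemma 9(c). Lemma 6 now gives
$$\pi(P)\le\delta+\eta/2+\eta/10+\eta/5\le\delta+\eta.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Choose a constant $m_0$ such that, for $m_l\ge m_0$, linear ERM has excess risk at most $\eta$ with probability at least $1-\eta/2$. Theorem 1 covers $m_l<m_0$ after decreasing $c$, since $m_u\ge1$ then forces $\gamma$ to be small. Assume $m_l\ge m_0$.

Apply Lemma 9 with $d=n$ and with $L\gamma$ within a factor of two of a small constant, chosen so that clusters have diameter at most $r_0=\eta/(4A)$. As $\gamma$ is small, $\|\nu-P\|\le\eta/4$ with probability at least $1-\eta/10$. Fix such a $\nu$ and let $Q=\nu/\nu(X)$. Then $Q$ and $P$ differ by at most $\eta/4$ on every set.

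Choose $x^*$ with $P(x_1>x^*)=\frac12$. Label a cluster of $Q$ by $1$ if it meets $\{x_1>x^*\}$, and by $0$ otherwise. On the support, this labeling differs from that halfspace only in the slab $x^*-r_0\le x_1\le x^*$, whose $P$-mass is at most $\eta/4$. Hence $|Q(y=1)-\frac12|\le\eta/2$, so the task is admissible. Also, the halfspace has risk at most $\eta/2$.

With probability at least $1-\eta/2$ we therefore have $\Delta R\le R(h)\le3\eta/2<2\eta$. Certification forces $\pi(Q)\le\delta+\eta/2$. Lemmas 9(c) and 6 finish the proof as in A.1. $\blacksquare$

### A.3 Proof of Theorem 3

Put $\epsilon'=K^{-n}\min\{\epsilon,1/(5A)\}$. Run Lemma 11 on each of the at most $K^n$ patches, with $\delta'=\delta/(3K^n)$ and with $b$ specified below. Let $\hat P$ be the empirical measure of $S_u$. A *grid cube* is a half-open cube of side $1/K$ with corners in $K^{-1}\mathbb Z^n$.

With probability at least $1-2\delta/3$, both of the following hold, and we assume them.

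- All smooth patches are accepted, and all accepted patches are pure.
- $\hat P$ is within $\min\{\epsilon/2,K^{-n}/(4A)\}$ of $P$ on every union of grid cubes, and on every intersection of such a union with a halfspace.

The second statement follows from the VC bound, since $m_u\ge C$ in both parts.

The feature map will be the one-hot code of a family of disjoint sets, and zero outside them. Its values are affinely independent, so linear classifiers realize every labeling of them.

(a) Let $b$ be the largest power of two with $(Kb)^n\le c_1m_l$, for a small constant $c_1$. Then $2\le b\le1/\gamma$ and $b$ has order $m_l^{1/n}$, so Lemma 11 applies. The boxes of all patches belong to one common grid. Pass if the accepted patches cover $\hat P$-mass at least $1-2\epsilon$, and encode their boxes. Every regular $P$ passes.

If the test passes, the uncovered mass is at most $3\epsilon$. By purity, the best labeling of the boxes errs on covered mass at most $K^n\epsilon'\le\epsilon$. For small $c_1$, ERM adds at most $\epsilon$, with probability at least $1-\delta/3$ given $S_u$. Thus $R(\hat h)\le5\epsilon$.

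(b) Take $b=1$. Keep an accepted patch if each of its grid cubes has $\hat P$-mass at least $3K^{-n}/(4A)$. Pass if there are two or more disjoint regions, made of kept patches, with total $\hat P$-mass at least $1-2\epsilon$ and $\beta_{\hat P}\ge\beta-\epsilon$. Encode these regions. Smooth patches are kept, so every $\beta$-regular $P$ passes.

Suppose the test passes on an admissible task. Each kept patch has a single label outside mass $\epsilon'$. Two intersecting kept patches share a grid cube of mass at least $K^{-n}/(2A)>2\epsilon'$, so their labels agree. Each region therefore has a single label, with exceptions of total mass at most $\epsilon$ over all regions. As in (a), $R(\hat h)\le5\epsilon$ except with probability $\delta/3$.

Since $\epsilon_E>4\epsilon$, two regions have different labels. Every linear classifier on $X$ then has risk at least $\beta_P-\epsilon\ge\beta-3\epsilon$. Hence $\Delta R\ge\beta-8\epsilon$. $\blacksquare$

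For the last row of Table 1, replace Lemma 11 by the rule that accepts a patch when every cell in its subdivision in B.7 contains a sample point. Such a patch has a single label. By a union bound, $C\gamma^{-n}\log(2/\gamma)$ points suffice to accept whenever the density on the patch is at least a positive constant. No Lipschitz condition is then needed.

### A.4 Proof of Theorem 4

Take $\xi,\zeta$ from Lemma 10 with parameters $k$ and $\rho/2$, and enlarge $M$ so that it bounds both fields. We can generate $\Pi(\nu_\xi)$ from a Poisson process of intensity $mMP$: draw $\xi$ independently, and keep each point in cell $z$ with probability $\xi_z/M$. Generate $\Pi(\nu_\zeta)$ from the same process in the same way.

Condition on this process. Link two points if their cells are at distance at most $r$. For each field, the patterns of kept points in different linked components are independent. On a component with at most $k$ points, the probability of each pattern is the expectation of a polynomial of degree at most $k$ in the field. It is therefore the same for $\xi$ and $\zeta$.

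The two conditional laws thus agree unless some point has $k$ other points within lattice distance $kr$. Bounding this probability by the expected number of such ordered tuples gives
$$\mathrm{TV}(\Pi(\nu_\zeta),\Pi(\nu_\xi))\le(mM)^{k+1}\big(a(2kr+1)^d\big)^k\le Cm_u^{k+1}\gamma^{dk}\le\eta/10 .$$

We have $\nu_\zeta(X)\ge e^{-1/4}>\frac34$ surely. Since first moments match, $\mathbb E\nu_\xi(X)>\frac34$. By $r$-dependence, the variance of $\nu_\xi(X)$ is at most $C\gamma^d$, and $\gamma^d\le c/m_l\le c$. So $\nu_\xi(X)\ge\frac12$ with probability at least $1-\eta/10$.

By $(*)$, every cluster of $\nu_\xi$ has mass at most $C\gamma^d\le\eta^3/(6m_l)$. Lemmas 5 and 6 give $\mathbb E\pi(\nu_\zeta)\le\delta+\eta$. Some realization of $P'=\nu_\zeta/\nu_\zeta(X)$ therefore has the required properties. $\blacksquare$

## B Proofs of the lemmas

### B.1 Proof of Lemma 5

Put $\theta=\eta^3/3$, and label the clusters by independent fair coins. Condition on both samples and on all internal randomness. Let $g$ be $\hat h$, $h$ or the constant classifier $0$.

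The clusters hit by $S_l$ have total mass at most $\theta$, and the other labels remain independent and fair. So $R(g)$ has conditional mean within $\theta/2$ of $\frac12$. Its conditional variance is at most a quarter of the sum of squared cluster masses, hence at most $\theta/4$. It follows that
$$\Pr\big[|R(g)-\tfrac12|\ge\eta\big]\le\theta/(2\eta^2)=\eta/6 .$$

With probability at least $1-\eta/2$, all three risks are strictly within $\eta$ of $\frac12$. In that case the task is admissible, $R(\hat h)>\frac12-\eta$ and $\Delta R<2\eta$. Averaging the definition of certification over the labelings gives $\pi(Q)\le\delta+\eta/2$. $\blacksquare$

### B.2 Proof of Lemma 6

Given a point configuration, fail if it has fewer than $m_u$ points. Otherwise order the points at random and run the test on the first $m_u$. At intensity $m\nu$, this procedure passes with probability $\pi(\nu)\Pr[\mathrm{Poi}(m\nu(X))\ge m_u]$. The second factor is at most one. When $\nu(X)\ge\frac12$, Chebyshev's inequality shows that it is at least $1-8/m\ge1-\eta/10$. Comparing the pass probabilities under $\Pi(\nu_0)$ and $\Pi(\nu_1)$ proves the claim. $\blacksquare$

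### B.3 Proof of Lemma 7

The inner sum in the definition of $\Phi$ is a multilinear interpolation of vectors in $[0,1]^n$ on a grid of spacing $2^j$. Its weights sum to one, and at most $2^n$ of them are nonzero. Consequently
$$0\le\Phi_i(z)-z_i\le L,\qquad|\Phi_i(z)-\Phi_i(z')|\le(n+1)\|z-z'\|_\infty .$$

(a) Some weight $\varphi(2^{-j}z-v)$ is at least $2^{-n}$. Given all variables except this $U_{j,v}$, the coordinate $\Phi_i(z)$ is uniform on an interval of length between $2^{-n}\alpha_j2^j$ and $L$. The part of this interval within $t$ of $L\mathbb Z$ has length at most $2t$. Sum over $i$.

(b) Suppose $\Phi_i$ varies by more than $L+2t$ on a component of $\xi^W$. Then for some $x\in L\mathbb Z$, a path in the component takes $\Phi_i$ from below $x-t$ to above $x+t$. This path has a stretch on which $\Phi_i\in[x-t,x+t]$ and whose endpoint values differ by at least $2t-2(n+1)>(n+1)D$.

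That stretch lies in $W$, and hence in one component of $\xi$. Its endpoints are therefore within distance $D$, which contradicts the Lipschitz bound. So $\Phi_i$ varies by at most $L+2t$ on a component, and $z_i$ varies by at most $2L+2t$. $\blacksquare$

### B.4 Proof of Lemma 8

Let $\mathcal F_j$ be generated by the variables of both copies at scales $j,\dots,J$, with $\mathcal F_{J+1}$ trivial. Put
$$q_j(z)=\Pr[z\in W\cap W'\mid\mathcal F_j],\qquad O_j=\sum_zp_zq_j(z).$$
Then $O_0=p(W\cap W')$ and $\mathbb E[O_j\mid\mathcal F_{j+1}]=O_{j+1}$. The two copies are independent given $\mathcal F_j$. Lemma 7(a) at scale $j-1$ therefore gives
$$q_j(z)\le C(\alpha_{j-1}2^{j-1})^{-2}\qquad(1\le j\le J+1).$$
In particular, $O_{J+1}\le C/L^2$.

For $0\le j\le J$, write $O_j=\sum_vY_{j,v}$, where $Y_{j,v}$ is the contribution of the sites in $2^j(v+[0,1)^n)$. These sites have mass at most $a2^{jd}$. Hence $0\le Y_{j,v}\le M_j$, where
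$$M_0=a,\qquad M_j=Ca\Gamma^2\,2^{(j-1)(d-2)/3}\quad(j\ge1).$$
Since $\Gamma\ge1$, we have $\sum_jM_j\le Ca\Gamma^3$.

Given $\mathcal F_{j+1}$, the variable $Y_{j,v}$ depends only on the scale-$j$ variables indexed by $v+\{0,1\}^n$. The $Y_{j,v}$ are thus conditionally independent within each of the $2^n$ residue classes of $v$ modulo $2$. Apply Hölder's inequality across the classes, and then $e^x\le1+x+x^2$ for $0\le x\le1$. Whenever $0\le 2^n\mu M_j\le1$, we obtain
$$\mathbb E[e^{\mu O_j}\mid\mathcal F_{j+1}]\le\prod_v\mathbb E[e^{2^n\mu Y_{j,v}}\mid\mathcal F_{j+1}]^{2^{-n}}\le\exp\big(\mu(1+2^n\mu M_j)\,O_{j+1}\big).$$

Set $\lambda_0=\lambda$ and $\lambda_{j+1}=\lambda_j(1+2^n\lambda_jM_j)$. For small $c$, the hypothesis gives $2^{n+1}\lambda\sum_jM_j\le\frac12$. By induction,
$$\lambda_j\le\lambda\exp\Big(2^{n+1}\lambda\sum_{i<j}M_i\Big)\le2\lambda ,$$
and so $2^n\lambda_jM_j\le1$ at every step. Applying the conditional bound with $\mu=\lambda_j$ for $j=0,\dots,J$ yields
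$$\mathbb Ee^{\lambda O_0}\le e^{2\lambda O_{J+1}}\le e^{C\lambda/L^2}.\qquad\blacksquare$$

### B.5 Proof of Lemma 9

We use a lattice version of Matérn's hard-core thinning [Mat60]. Mark sites independently with probability $3^{-n}$. Let $\xi_z=1/\kappa$ if $z$ is marked and none of its neighbors is, where $\kappa$ is the probability of this event. Otherwise let $\xi_z=0$. Then $\mathbb E\xi_z=1$, the components of $\xi$ are single sites, and the values of $\xi$ are independent within each residue class modulo $3$.

Take $W$ from Lemma 8 and let $\nu=\nu_{\xi^W}$. Part (a) follows from Lemma 7(b) with $D=0$, together with $(*)$. Part (b) follows from $\mathbb E\|\nu-P\|\le2\,\mathbb Ep(W)$ and Lemma 7(a) at scale $J$.

For (c), let $N_z$ be the number of points in cell $z$. The likelihood ratio of $\Pi(\nu)$ to $\Pi(P)$ is
$$\Lambda=\mathbb E_{W,\xi}\prod_z(\xi^W_z)^{N_z}e^{-mp_z(\xi_z^W-1)}.$$
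Let $(W',\xi')$ be an independent copy of $(W,\xi)$. The Poisson generating function gives
$$\mathbb E_{\Pi(P)}\Lambda^2=\mathbb E\exp\Big(m\sum_{z\in W\cap W'}p_z(\xi_z-1)(\xi'_z-1)\Big).$$

Given $W$ and $W'$, the products $(\xi_z-1)(\xi_z'-1)$ are centered, bounded in absolute value by $\kappa^{-2}$, and independent within residue classes modulo $3$. Hölder's inequality, Hoeffding's lemma and $p_z\le a$ give
$$\mathbb E_{\Pi(P)}\Lambda^2\le\mathbb E\exp\Big(\frac{3^nm^2}{2\kappa^4}\sum_{z\in W\cap W'}p_z^2\Big)\le\mathbb Ee^{\lambda p(W\cap W')},\qquad\lambda=\frac{3^nm^2a}{2\kappa^4}.$$

The condition $m_u\le cL\gamma^{-d/2}$ makes $\lambda/L^2$ as small a constant as we wish. To apply Lemma 8 we also need $\lambda a\Gamma^3$ to be small.

- If $d>2$, then $a\Gamma^3\le C\gamma^dL^{d-2}\le C/L^2$, so this is already implied.
- If $d=2$, then $\Gamma=J\le\log_2(1/\gamma)$, and $m_u\le c\gamma^{-2}/\ell_2$ suffices.
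- If $d<2$, then $\Gamma\le C$, and $m_u\le c\gamma^{-d}$ suffices.

Lemma 8 now gives $\mathbb E\Lambda^2\le1+\eta^2/25$. Finally, $\mathrm{TV}\le\frac12(\mathbb E\Lambda^2-1)^{1/2}\le\eta/10$. $\blacksquare$

### B.6 Proof of Lemma 10

We use induction on $k$, for all $\rho$ at once. For $k=0$, take $\xi\equiv0$ and $\zeta\equiv1$. Now let $\xi,\zeta$ satisfy the lemma for $k-1$ and $\rho/2$, with constants $r,M,D$. We first make the mismatch in the $k$th moments small, and then cancel it.

*Making the mismatch small.* Let $\mathcal I$ be the family of multisets of size $k$ and diameter at most $kr$. Any other multiset of size $k$ splits into two nonempty parts at distance greater than $r$. Its moments factor into moments of lower order, so they already match.

Take independent walls with $\alpha_J=1$ and $t=(n+1)(D+2)$, where $L$ will be chosen last. The indicator of $W$ is $2L$-dependent. Put $\Psi(I)=\mathbb E\xi^W(I)-\mathbb E\zeta^W(I)$. Conditioning on $W$ shows that $\Psi(I)=0$ for $|I|<k$, and that for $|I|=k$,
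$$\Psi(I)=\Pr[I\subseteq W]\,\big(\mathbb E\xi(I)-\mathbb E\zeta(I)\big).$$
This vanishes outside $\mathcal I$. By Lemma 7(a), $|\Psi(I)|\le C/L$, with $C$ independent of $I$ and $L$.

*Canceling the mismatch.* List each $I\in\mathcal I$ as $(z_{I,1},\dots,z_{I,k})$, and give it $k$ signs $\sigma_{I,1},\dots,\sigma_{I,k}\in\{\pm1\}$. Consider the field
$$z\mapsto1+\tau\sum_{(I,i):\,z_{I,i}=z}\sigma_{I,i}.$$
The number of terms is bounded. We can therefore fix $\tau>0$, independently of $L$, so that this field always lies in $[e^{-\rho/2},e^{\rho/2}]$.

Call the field $\omega$ when all signs are independent and fair. Call it $\tilde\omega$ when the sign vectors of different $I$ are independent and have probability mass functions
$$2^{-k}\Big(1+u_I\prod_{i=1}^k\sigma_{I,i}\Big),\qquad|u_I|\le1 .$$
Both fields are $kr$-dependent. Take them independent of everything above.

Among monomials of degree at most $k$ in the signs, only the products $\prod_i\sigma_{I,i}$ have different means under the two laws. So the moments of $\omega$ and $\tilde\omega$ up to order $k$ agree, except that
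$$\mathbb E\tilde\omega(I)=\mathbb E\omega(I)+u_I\tau^kI!\qquad(I\in\mathcal I).$$
Here $I!$ is the product of the factorials of the multiplicities in $I$. Choose
$$u_I=\frac{\Psi(I)\,\mathbb E\omega(I)}{\tau^k\,I!\;\mathbb E\zeta^W(I)} .$$
Then $|u_I|\le Ce^{k\rho}/(L\tau^k)$, which is at most one for a large constant $L$. This choice gives
$$\mathbb E\xi^W(I)\,\mathbb E\omega(I)=\mathbb E\zeta^W(I)\,\mathbb E\tilde\omega(I)\qquad\text{for all }|I|\le k .$$

The new fields are $\xi^W\omega$ and $\zeta^W\tilde\omega$. They are bounded and $\max\{kr,2L\}$-dependent, and they satisfy (b) and (c). The first has the same components as $\xi^W$, so Lemma 7(b) gives (a). $\blacksquare$

### B.7 Proof of Lemma 11

Let $H$ be the least power of two that is at least $2\sqrt n/\gamma$. Cut the patch into $H^n$ half-open *cells* of side $s=2/(KH)$. Points in the same cell, or in cells sharing a face, are within distance $\gamma$. Put $w=b/H$ and $\theta=\tau w$, for a small constant $\tau\le1$.

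Also cut the patch into $G^n$ equal *blocks*. Here $G$ is the least power of two that is at least $2A\sqrt{n/\theta}$, or $H$ if that is smaller. Let $v(x)$ and $\bar v(x)$ be the mass per unit volume of the cell and of the block containing $x$. Define
$$\mathcal E=\int(v-\bar v)^2=\int v^2-\int\bar v^2 ,$$
with integrals over the patch. A smooth patch has $\mathcal E\le\theta/4$, because either $G=H$ or $|v-\bar v|\le A\sqrt n/G\le\sqrt\theta/2$.

*Small $\mathcal E$ implies purity.* Suppose $\bar v\in[1/(4A),4A]$ throughout the patch and $\mathcal E\le\theta$. Then the cells of zero mass have total volume at most $16A^2\theta$.

Fix a labeling constant on clusters. Every cell of positive mass has one label almost surely, and two such cells sharing a face have the same label. A box is a grid of $q^n$ cells, where $q=1/w$. Let $T$ be its set of positive-mass cells with label $1$, and let $\partial T$ be the set of edges of this grid that leave $T$. Each such edge ends in a cell of zero mass.

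Join every ordered pair of cells in the box by correcting their coordinates in order. Each edge is used at most $q^{n+1}$ times, so $|T||T^c|\le q^{n+1}|\partial T|$. Hence
$$\min\{|T|,|T^c|\}\le2q|\partial T|\le4nq\cdot\#\{\text{zero-mass cells in the box}\}.$$
Predict $1$ on the box if $|T|>|T^c|$, and $0$ otherwise. Summed over the boxes, the wrongly labeled cells have volume $\phi\le64nA^2\tau$. By the Cauchy–Schwarz inequality, their mass is at most $4A\phi+\sqrt{\phi\mathcal E}\le C\tau$. Fix $\tau$ so that this is at most $\epsilon'$.

*The procedure.* Define a kernel that vanishes unless both points are in the patch, where it equals
$$\psi(x,x')=s^{-n}\mathbf 1\{\text{same cell}\}-(KG/2)^n\mathbf 1\{\text{same block}\}.$$
Its average $\hat{\mathcal E}$ over pairs of distinct sample indices has mean $\mathcal E$. Accept if $\hat{\mathcal E}\le\theta/2$ and every block has empirical mass per unit volume in $[1/(2A),2A]$.

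Since $H^{n/2}/w$ has order $\gamma^{-n/2-1}/b$, we may assume $m_u\ge C_1s^{-n/2}/\theta$ for a constant $C_1$ as large as we wish.

*The block check.* We have $G\le Cw^{-1/2}$ and $1/s\ge H\ge1/w$, so $m_uG^{-n}\ge cC_1G^2$. By Chernoff's bound, a smooth patch fails the block check with probability at most $2G^ne^{-cC_1G^2}\le\delta'/2$. If some block has $\bar v\notin[1/(4A),4A]$, Chernoff's bound for that block shows that the check succeeds with probability at most $\delta'$. We may therefore assume $\bar v\in[1/(4A),4A]$ throughout.

*The collision check.* For independent $x,x'\sim P$, we have $\mathbb E[\psi\mid x]=(v-\bar v)(x)$ on the patch and $0$ outside it. Also $\sup v\le4A+\sqrt{\mathcal E s^{-n}}$. It follows that
$$\mathbb E\big[\mathbb E[\psi\mid x]^2\big]=\int v(v-\bar v)^2\le4A\mathcal E+s^{-n/2}\mathcal E^{3/2},$$
$$\mathbb E\psi^2\le4s^{-n}\int v^2\le4s^{-n}(16A^2+\mathcal E).$$
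Disjoint pairs of indices are independent, so the variance of $\hat{\mathcal E}$ is at most $4/m_u$ times the first quantity plus $4/m_u^2$ times the second. With $F=\max\{\mathcal E,\theta\}$ and $\theta\le1$, this gives
$$\operatorname{Var}\hat{\mathcal E}\le\frac C{C_1}\big(F\theta+F^{3/2}\theta+\theta^2(1+F)\big)\le\frac{4C}{C_1}F^2 .$$

By Chebyshev's inequality, $|\hat{\mathcal E}-\mathcal E|\le F/4$ with probability at least $1-\delta'/2$. On this event, a smooth patch has $\hat{\mathcal E}\le\theta/2$. An impure patch has $\mathcal E>\theta$, so $\hat{\mathcal E}>3\theta/4$ and it is rejected. $\blacksquare$
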